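# The exact Lipschitz threshold of a derivative-free spectral projection method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Yuan proved that a spectral CG_DESCENT projection method converges for solvable monotone equations with Lipschitz constant $L<4-r$, where $r\in(0,1)$ is a parameter of the method. We determine how far this condition can be relaxed. On every closed convex set in $\mathbb R^n$, $n\ge2$, with more than one point, the method solves all solvable monotone $L$-Lipschitz equations from all feasible starting points if and only if $L<L_*$. The explicit constant $L_*$ does not depend on the set or the line search parameters, and it tends to $(22+10\sqrt5)^{1/2}\approx6.66$ as $r\to0$. If the set is not $\mathbb R^n$, then at $L=L_*$ the iterates can converge to a non-solution although every direction is a descent direction. Restarting at non-descent directions removes the restriction on $L$ for $\mathbb R^n$, and for none of the other sets. For every $L>L_*$, the same failure occurs on an open set of linear problems on $\mathbb R^3_+$.

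**KEYWORDS:** conjugate gradient method, projection technique, global convergence, counterexample, jamming

**MSC2010:** 90C30 65K05

## INTRODUCTION

This paper concerns the problem
$$F(x)=0,\quad x\in\Omega,\tag{1}$$
where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We write $F_k=F(x_k)$.

Many derivative-free methods for (1) pair a search direction from unconstrained optimization with the hyperplane projection of Solodov and Svaiter [1]. Zhang and Zhou [2] used the spectral direction of Barzilai and Borwein [3]. Xiao and Zhu [4] used the CG_DESCENT direction of Hager and Zhang [5]. Yuan [6] combined the two:
$$d_{k+1}=-\frac{\|s_k\|^2}{\langle s_k,w_k\rangle}F_{k+1}+\frac1{\langle s_k,w_k\rangle}\Big\langle w_k-t\frac{\|w_k\|^2}{\langle s_k,w_k\rangle}s_k,\,F_{k+1}\Big\rangle s_k.\tag{2}$$
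Here $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $w_k=y_k+rs_k$. Yuan took $t=1$, as recommended by Dai and Kou [7], while Ref. 5 has $t=2$. We allow any $t\ge1$.

The convergence proof in Ref. 6 needs the Lipschitz constant of $F$ to satisfy $L<4-r$. This condition is introduced just before the first lemma there, and we know of no later improvement of it. General convergence theorems [8, 9] do not help, because they assume or enforce sufficient descent. Other variants of the Hager–Zhang direction choose their parameters from the spectrum of the direction matrix [10] or bound the spectral parameter below [11], and so they are different methods. Abdullahi et al [12] pointed out an invalid descent estimate for a related method. The failure of such an estimate does not by itself show that any run of the algorithm fails.

We find the exact range of $L$ for (2). For $a>4t$ let $W(a)=4a(1+(t-1)a)/(a-4t)$, and put
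$$L_*=\min_{a>4t}\sqrt{(a-r)^2+W(a)},\qquad L_s=\min_{a>4t}\Big(a-r+\frac{W(a)}{a-r}\Big).\tag{3}$$
For solvable problems with $F$ monotone and $L$-Lipschitz on $\mathbb R^n$, $n\ge2$, and for all line search parameters, we prove the following.

1. The method converges if $L<L_*$. For gradients of convex functions, $L<L_s$ suffices (Theorem 1).
2. On every $\Omega\ne\mathbb R^n$ with more than one point, there is a problem with $L=L_*$ on which all directions are descent directions and all line searches terminate, yet the iterates converge to a non-solution (Theorem 2).
3. On $\mathbb R^n$ the line search can fail at $L=L_*$ (Theorem 3). In this case restarting at non-descent directions restores convergence for every $L$ (Theorem 1).
4. On $\mathbb R^3_+$, convergence to a non-solution occurs for linear equations whenever $L>L_*$, and for symmetric positive definite ones whenever $L>L_s$. It persists under small changes of the data (Theorem 4).

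The second result applies, for example, to boxes, balls, simplices and cones. The behaviour resembles the jamming of feasible direction methods found by Wolfe [13], but the cause is different. The step length is at most quadratic in the amount of descent, so iterates sliding along the boundary can approach a point where descent is lost without ever reaching it. As in Powell's counterexamples [14], we prescribe the iterates and then fit the mapping to them. The difficulty is to do this on an arbitrary convex boundary with no increase of the Lipschitz constant.

The next section states the algorithm. The third section proves convergence and the fourth constructs the counterexamples. The last gives numerical values and a $3\times3$ example that can be checked by hand.

## ALGORITHM

Throughout, $\rho\in(0,1)$, $\sigma>0$, $r\in(0,1)$ and $t\ge1$ are arbitrary but fixed. The Euclidean projection onto a closed convex set $C$ is denoted by $P_C$.

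**Algorithm 1**

Step 1: Choose $x_0\in\Omega$ and stop if $F_0=0$. Put $d_0=-F_0$ and $k=0$.

Step 2: Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies $F(z_k)\neq0$ and
$$-\langle F(z_k),d_k\rangle\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2.\tag{4}$$

Step 3: Put $x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)]$, where $\lambda_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$.

Step 4: Stop if $F_{k+1}=0$. Otherwise compute $d_{k+1}$ from (2), increase $k$ by one, and return to Step 2.

**Algorithm 2** This is Algorithm 1 with a restart: whenever $\langle F_k,d_k\rangle\ge0$, replace $d_k$ by $-F_k$.

Ref. 6 leaves $\lambda_k$ undefined when $F(z_k)=0$, so we skip such trial points. One could equally stop at a feasible zero, since none is met in our counterexamples.

We call $d_k$ a *descent direction* if $\langle F_k,d_k\rangle<0$. A run *succeeds* if it stops at, or converges to, a solution of (1). It *jams* if it is infinite, every direction is a descent direction, and $x_k$ converges to a non-solution. A jamming run of Algorithm 1 is also a run of Algorithm 2.

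**Remark 1** Let $\|u\|=1$ and $\langle u,v\rangle\ge0$. With $w=v+ru$ and $a=\langle u,w\rangle$, define
$$D(g,u,v)=-\frac ga+\frac1a\Big\langle w-\frac{t\|w\|^2}{a}u,\,g\Big\rangle u,\qquad q(g,u,v)=-\langle g,D(g,u,v)\rangle .$$
Then (2) reads $d_{k+1}=D(F_{k+1},s_k/\|s_k\|,y_k/\|s_k\|)$. The mapping $D$ is smooth, linear in $g$, and unchanged when $(u,v)$ is replaced by $(-u,-v)$.

**Remark 2** The algorithms commute with translations and orthogonal transformations. Moreover, if $\{x_k\}$ is a run for $F$ on $\varepsilon^{-1}\Omega$ with parameter $\varepsilon\sigma$, then $\{\varepsilon x_k\}$ is a run for $\varepsilon F(\cdot/\varepsilon)$ on $\Omega$ with parameter $\sigma$. This scaling preserves monotonicity and the Lipschitz constant.

## GLOBAL CONVERGENCE

We use the following assumption.

**Assumption H** The mapping $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$ and has a zero $x^*\in\Omega$.

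The first lemma replaces the descent estimate of Ref. 6 by an identity.

**Lemma 1** *Write $v=pu+v_\perp$ and $g=g_uu+g_\perp$, where $v_\perp$ and $g_\perp$ are orthogonal to $u$. Let $b=\|v_\perp\|$ and $a=p+r$. Then*
$$a\,q(g,u,v)=\big\|g_\perp-\tfrac12g_uv_\perp\big\|^2+\Delta(p,b)\,g_u^2,\qquad \Delta(p,b)=1+(t-1)a+\Big(\frac ta-\frac14\Big)b^2,\tag{5}$$
*and*
$$a\,q(g,u,v)\ge\|g\|^2-b\|g\|\,\|g_\perp\|.\tag{6}$$
*Also, $D(g,u,v)\ne0$ if $g\ne0$.*

*Proof*: Since $w=au+v_\perp$, we have
$$aq=\|g\|^2-g_u\langle v_\perp,g_\perp\rangle+\big((t-1)a+tb^2/a\big)g_u^2 .$$
Completing the square gives (5), and dropping the last term gives (6). If $D=0$, then $g_\perp=0$ and $q=0$, so $g=0$ by (6). □

**Remark 3** Let $Z=\{(p,b)\in\mathbb R^2_+:\Delta(p,b)\le0\}$. A pair belongs to $Z$ exactly when $a>4t$ and $b^2\ge W(a)$. In particular, $p>3$ and $b>2$ on $Z$. The numbers $L_*$ and $L_s$ are the minima over $Z$ of $\sqrt{p^2+b^2}$ and of $p+b^2/p$. Both are attained where $\Delta=0$.

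The next lemma is the standard argument of Refs. 1 and 6, in the form that we need.

**Lemma 2** *Suppose that Assumption H holds. For either algorithm, Step 2 terminates whenever $d_k$ is a descent direction. In an infinite run, $x_k-z_k\to0$. Such a run succeeds if $\liminf\|F_k\|=0$, or if for some $c>0$*
$$-\langle F_k,d_k\rangle\ge c\|F_k\|^2\tag{7}$$
*holds for infinitely many $k$.*

*Proof*: The first statement follows from continuity. By (4),
$$\sigma\|x_k-z_k\|^2\le\lambda_k\|F(z_k)\|\le\|x_k-z_k\|.\tag{8}$$
Monotonicity gives $\langle F(z_k),x_k-x^*\rangle\ge\lambda_k\|F(z_k)\|^2$. As $P_\Omega$ is nonexpansive,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2\|x_k-z_k\|^4\tag{9}$$
for every solution $x^*$. Since $d_k\ne0$, this shows that $s_k\ne0$, so (2) is defined. It also shows that $\{x_k\}$ is bounded and $x_k-z_k\to0$. If $\liminf\|F_k\|=0$, some cluster point is a solution, and (9) makes it the limit.

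By Remark 1 and compactness, $\|d_k\|\le C\|F_k\|$ for a constant $C$. Hence $\|F\|$ is bounded by some $M$ at all trial points. Suppose that (7) holds and $\alpha_k<1$. The rejection of $\alpha_k/\rho$ and the Lipschitz condition give
$$c\|F_k\|^2\le\rho^{-1}\alpha_k(L+\sigma M)\|d_k\|^2 .$$
Thus, whenever (7) holds,
$$\alpha_k\ge\min\Big\{1,\frac{c\rho}{C^2(L+\sigma M)}\Big\}.\tag{10}$$
For these $k$ we also have $\|x_k-z_k\|\ge c\alpha_k\|F_k\|$. If there are infinitely many of them, then $\liminf\|F_k\|=0$. □

**Theorem 1** *Suppose that Assumption H holds.*

*(i) Every run of either algorithm succeeds if $L<L_*$, or if $F$ is the gradient of a convex function and $L<L_s$.*

*(ii) If $\Omega=\mathbb R^n$, every run of Algorithm 2 succeeds, whatever the value of $L$.*

*Proof*: (i) The pairs $(u,v)=(s_k,y_k)/\|s_k\|$ lie in the compact set defined by $\|u\|=1$, $p\ge0$ and $p^2+b^2\le L^2$. For the gradient of a convex function, the Baillon–Haddad inequality $\|y_k\|^2\le L\langle s_k,y_k\rangle$ [15] lets us replace the last condition by $p^2+b^2\le Lp$. In either case $\Delta>0$ on this set, by Remark 3. By (5) and compactness, (7) holds for all $k$ with a single $c>0$, and Lemma 2 applies.

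(ii) All line searches terminate, so by Lemma 2 it suffices to treat an infinite run with $\inf\|F_k\|>0$. Since $\|s_k\|\le\|x_k-z_k\|\to0$, we have $F_{k+1}-F(z_k)\to0$. Without constraints, $s_k$ is parallel to $F(z_k)$. Hence the component of $F_{k+1}$ orthogonal to $s_k$ tends to zero. By (6), inequality (7) holds for all large $k$ with $c=1/(2L+2r)$, and Lemma 2 applies again. □

## COUNTEREXAMPLES

In this section $n\ge2$. Given orthonormal vectors $e_1,e_2$, let $Je_1=e_2$ and $Je_2=-e_1$, and let $J$ vanish on their orthogonal complement. For Theorems 2 and 3, fix $(p,b)\in Z$ with $p^2+b^2=L_*^2$, and put
$$a=p+r,\qquad A=pI+bJ,\qquad g=e_1+\tfrac b2e_2 .$$
Then $\|A\|=L_*$ and $\langle Ax,x\rangle=p\|x\|^2$. By (5), the vector $\bar d=D(g,e_1,Ae_1)$ is orthogonal to $g$. It differs from $-g/a$ by a multiple of $e_1$, so
$$\bar d=\frac{b^2}{4a}e_1-\frac b{2a}e_2,\qquad q(g,e_1,Ae_1)=0 .\tag{11}$$
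Differentiating (5) and using $\Delta(p,b)=0$ gives
$$q_0:=-\frac{d}{d\tau}q(g,e_1,\tau Ae_1)\Big|_{\tau=1}=\frac1a\Big(2+(t-1)(2a-p)+\frac{tpb^2}{a^2}\Big)>0.\tag{12}$$

We check the Lipschitz constant and the monotonicity of a locally Lipschitz mapping from its Jacobian almost everywhere. Let $\mathcal A$ be the open convex set of matrices with norm less than $L_*$ and positive definite symmetric part. It contains $I$ and $2I$, since $L_*>3$.

To *correct* a mapping by a vector $e$ at $z$ with radius $R$ means to add $e\max\{0,1-\|x-z\|/R\}$. The added term has Lipschitz constant $\|e\|/R$.

**Lemma 3** *Let $\|B_0\|\le L_*$, let $\langle B_0x,x\rangle\ge m\|x\|^2$ for all $x$ with $m>0$, and let $B_1\in\mathcal A$. There is a constant $C\geq1$ with the following property. Suppose that $\psi:[0,\tau_0]\to[\frac34,1]$ is continuous, is $C^1$ on $(0,\tau_0]$, and satisfies $0\le-\tau\psi'\le m\psi/(2L_*)$. Then $G(x)=\psi(\|x\|)B_0x$ extends from the ball $\|x\|\le\tau_0$ to a strongly monotone $L_*$-Lipschitz mapping with $G(x)=B_1x$ for $\|x\|\ge C\tau_0$. For $0<\|x\|<\tau_0$,*
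$$\|G'(x)\|\le L_*\psi(\|x\|),\qquad\langle G'(x)y,y\rangle\ge\tfrac12m\psi(\|x\|)\|y\|^2.\tag{13}$$

*Proof*: With $\tau=\|x\|$ and $\hat x=x/\tau$, we have $G'(x)=B_0(\psi I+\tau\psi'\hat x\hat x^{\mathrm T})$, which gives (13). For $\tau\ge\tau_0$ put
$$\psi(\tau)=\max\big\{\tfrac12,\ \psi(\tau_0)(\tau/\tau_0)^{-m/(2L_*)}\big\}.$$
Then (13) continues to hold almost everywhere, and $\psi=\frac12$ at $\tau_1=2^{2L_*/m}\tau_0$. For $\tau\ge\tau_1$ define instead
$$G(x)=\tfrac12B_0x+\min\{1,\zeta\ln(\tau/\tau_1)\}\,(B_1-\tfrac12B_0)x .$$
Its Jacobian lies within $\zeta\|B_1-\frac12B_0\|$ of the segment from $\frac12B_0$ to $B_1$. For a small $\zeta>0$ it therefore stays in a compact subset of $\mathcal A$. Take $C=2^{2L_*/m}e^{1/\zeta}$. □

**Lemma 4** *Let $\Omega\ne\mathbb R^n$ contain more than one point. After a translation, there are orthonormal vectors $e_1,e_2$ with $\Omega\subseteq\{x:\langle x,e_2\rangle\ge0\}$ and a constant $K$ such that the following holds. For each $\tau\in\mathbb R$ there are $\gamma(\tau)\in\Omega$ and a unit vector $\nu(\tau)$ with*
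$$\langle\nu(\tau),x-\gamma(\tau)\rangle\ge0\quad(x\in\Omega),\qquad\|\gamma(\tau)-\tau e_1\|\le K\tau^2,\qquad\|\nu(\tau)-e_2\|\le K|\tau|.$$

*Proof*: In both cases below we take $\gamma(\tau)=P_\Omega(\tau e_1)$.

If $\Omega$ has empty interior, place the origin in its relative interior. Choose $e_1$ in the linear span of $\Omega$, choose $e_2$ orthogonal to that span, and let $\nu=e_2$. The distance from $\tau e_1$ to $\Omega$ vanishes for small $|\tau|$ and never exceeds $|\tau|$, which proves the claim.

Otherwise, choose an interior point and place the origin at a nearest boundary point. Write the interior point as $Re_2$ with $R>0$. The ball with centre $Re_2$ and radius $R$ lies in $\Omega$, so the supporting hyperplane at the origin is $e_2^\perp$. Let $e_1$ be a unit vector in it. Then $\gamma=\gamma(\tau)$ is a boundary point, $\|\gamma\|\le|\tau|$, and $\|\gamma-\tau e_1\|\le\tau^2/(2R)$. Let $\nu$ be an inward unit normal at $\gamma$. Testing the normal inequality at $Re_2-R\nu\in\Omega$ gives
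$$\tfrac R2\|\nu-e_2\|^2\le-\langle\nu,\gamma\rangle\le\langle e_2-\nu,\gamma\rangle\le|\tau|\,\|\nu-e_2\| .$$
Hence $K=2/R$ suffices. □

**Theorem 2** *Let $n\ge2$, and let $\Omega\ne\mathbb R^n$ be a closed convex set with more than one point. There are a mapping $F$ satisfying Assumption H with $L=L_*$ and a point $x_0\in\Omega$ from which both algorithms jam.*

*Proof*: By Remark 2, we may replace $\Omega$ by $\varepsilon^{-1}\Omega$ and $\sigma$ by $\varepsilon\sigma$, where $\varepsilon\in(0,1]$ will be chosen last. Lemma 4 then holds with $K\varepsilon$ in place of $K$.

*Part 1: the mapping near the origin.* Define the positive constants
$$\mu=p\|\bar d\|^2,\qquad\eta=\frac{(\rho^{-1}-1)\mu}8,\qquad\kappa=\frac{\eta}{(1-\rho^2)\|g\|^2},$$
$$C_1=\kappa^{1/2}\frac{\rho^{-3}-1}{\rho^{-2}-1},\quad C_2=\kappa^{3/4}\frac{\rho^{-7/2}-1}{\rho^{-2}-1},\quad c_1=\frac{\mu+\eta}{q_0C_1},\quad c_2=\frac{\mu c_1\|\bar d\|^{1/2}}{q_0C_2},$$
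and let
$$\psi(\tau)=1-c_1\tau^{1/2}+c_2\tau^{3/4}.$$
The second term of $\psi$ produces descent and leaves room for corrections. The third cancels an error that would be too large for that room.

Put $\delta=1/(2+2b)$. Apply Lemma 3 with $B_0=A$, $m=p$ and $B_1=2I$. Take $\tau_0$ so small that its hypotheses hold, that $C\tau_0<\delta/2$, and that $\psi(\tau)\le1-c_1\tau^{1/2}/2$ on $[0,\tau_0]$. Let $F^0=g+G$.

*Part 2: the iterates.* Let $h$ be a small positive number that is an integer power of $\rho$, and put
$$h_k=h\rho^k,\qquad x_k=\gamma(\kappa h_k^2),\qquad u_k=\frac{x_k-x_{k+1}}{\|x_k-x_{k+1}\|},\qquad\nu_k=\nu(\kappa h_{k+1}^2).$$
All constants in $O(\cdot)$ below are independent of $k$, $h$ and $\varepsilon$. The smallness conditions on $h$ will be independent of $k$ and $\varepsilon$. Lemma 4 gives
$$x_k=\kappa h_k^2e_1+O(h_k^4),\qquad u_k=e_1+O(h_k^2),\qquad\nu_k=e_2+O(h_k^2),$$
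$$\|x_k-x_{k+1}\|=\eta h_k^2/\|g\|^2+O(h_k^4).\tag{14}$$
Let $k\ge1$. Taking the difference quotient of $\tau\psi(\tau)$, we find
$$v_{k-1}:=\frac{F^0(x_{k-1})-F^0(x_k)}{\|x_{k-1}-x_k\|}=\big(1-c_1C_1h_k+c_2C_2h_k^{3/2}\big)Ae_1+O(h_k^2).$$
Define $d_k=D(F^0(x_k),u_{k-1},v_{k-1})$ and $z_k=x_k+h_kd_k$. Then $d_k=\bar d+O(h_k)$ and $z_k=h_k\bar d+O(h_k^2)$. Since $F^0(x_k)=g+O(h_k^2)$, equations (11) and (12) yield
$$-\langle F^0(x_k),d_k\rangle=(\mu+\eta)h_k-\mu c_1\|\bar d\|^{1/2}h_k^{3/2}+O(h_k^2)>0.\tag{15}$$
Furthermore,
$$F^0(z_k)=g+h_k\psi(h_k\|\bar d\|)A\bar d+O(h_k^2),\tag{16}$$
so that
$$\langle F^0(z_k)-F^0(x_k),d_k\rangle=\mu h_k-\mu c_1\|\bar d\|^{1/2}h_k^{3/2}+O(h_k^{7/4}).$$
Subtracting this from (15) gives
$$-\langle F^0(z_k),d_k\rangle=\eta h_k+O(h_k^{7/4}).\tag{17}$$

*Part 3: exact steps for $k\ge1$.* Let $\beta_i=\langle F^0(z_k),e_i\rangle$, so that $\beta_1=1+O(h_k)$ and $\beta_2=b/2+O(h_k)$. For $|\xi|\le h_k^{5/3}$ put
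$$f(\xi)=(\beta_1+\xi)u_k+\beta_2\nu_k,\qquad\lambda(\xi)=\langle f(\xi),x_k-z_k\rangle/\|f(\xi)\|^2 .$$
The main terms of (16) lie in the span of $e_1,e_2$. Hence $f(\xi)=F^0(z_k)+\xi e_1+O(h_k^2)$. By (11), (14) and (17),
$$\lambda(\xi)(\beta_1+\xi)-\|x_k-x_{k+1}\|=\frac{h_k}{\|g\|^2}\Big(-\frac{b^2}{4a}\xi+O(h_k^{7/4})\Big).$$
For small $h$ this changes sign on the interval, because $7/4>5/3$. Let $f_k$ and $\lambda_k$ be the values of $f$ and $\lambda$ at a zero. Then
$$f_k=F^0(z_k)+O(h_k^{5/3}),\qquad-\langle f_k,d_k\rangle=\eta h_k+O(h_k^{5/3}).\tag{18}$$
In particular, $\lambda_k>0$. Since $x_k-\lambda_kf_k=x_{k+1}-\lambda_k\beta_2\nu_k$ and $\nu_k$ is an inward normal at $x_{k+1}$,
$$P_\Omega[x_k-\lambda_kf_k]=x_{k+1}.\tag{19}$$

For every $k\ge1$, correct $F^0$ by $f_k-F^0(z_k)$ at $z_k$ with radius $(1-\rho)bh_k/(8a)$. Call the result $F^1$. We have $\langle z_k,e_2\rangle=-bh_k/(2a)+O(h_k^2)$. Thus, for small $h$, the balls are disjoint and lie in $\|x\|<\tau_0$, and the $k$th lies in the half-space $\langle x,e_2\rangle\le-bh_k/(4a)$. They therefore miss $\Omega$, so $F^1(x_j)=F^0(x_j)$ for all $j$.

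On the $k$th ball, (13) gives $\|G'\|\le L_*-c_3h_k^{1/2}$ with a constant $c_3>0$, and the symmetric part of $G'$ is at least $(3p/8)I$. The correction has Lipschitz constant $O(h_k^{2/3})$. Hence, for small $h$, the mapping $F^1$ is monotone and $L_*$-Lipschitz, and it is strongly monotone with modulus $p/4$ on $\|x\|\le\tau_0$.

*Part 4: the first step.* Put $d_0=-F^0(x_0)$ and $z_0=x_0+d_0=-g+O(h^2)$. For $0\le\xi\le h$ let $f(\xi)=\xi u_0+\frac b2\nu_0$. Then
$$\lambda(\xi)=\langle f(\xi),x_0-z_0\rangle/\|f(\xi)\|^2=1+O(h).$$
By (14), the equation $\xi\lambda(\xi)=\|x_0-x_1\|$ has a root $\xi_0\in[\kappa(1-\rho^2)h^2/2,\,h]$. With $f_0=f(\xi_0)$ and $\lambda_0=\lambda(\xi_0)$, equation (19) holds for $k=0$. Also $\|f_0\|\le b$ and $-\langle f_0,d_0\rangle\ge b^2/8$ for small $h$.

Let $\omega=f_0-g=-e_1+O(h)$, and let $Q$ be the convex hull of $\omega$ and the ball $\|x\|\le\delta$. We have $P_Q(y)=\omega$ whenever $\delta\|y-\omega\|\le\langle y-\omega,\omega\rangle$. For small $h$ this inequality holds in the following two cases.

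- If $y=2z_0$, then $y-\omega=-e_1-be_2+O(h)$.
- If $y=2x$ with $\|x+Te_1\|\le h$ and $T\ge1$, then $y-\omega=-(2T-1)e_1+O(h)$, uniformly in $T$.

Now fix $h$.

*Part 5: a feasible zero.* Choose $T\ge1$ with $T\kappa(1-\rho^2)h^2/2>b(b+\|g\|+1)$, and let $x^*=\gamma(-T)\in\Omega$. As $\varepsilon\to0$, we have $x^*\to-Te_1$, $u_0\to e_1$ and $\nu_0\to e_2$. Thus $\langle f_0,x^*\rangle=-T\xi_0+o(1)$. For small $\varepsilon$ it follows that $P_Q(2x^*)=\omega$ and that the half-space
$$\Pi=\{x:\langle f_0,x-x^*-f_0\rangle\ge0\}$$
contains the ball $\|x\|\le\|g\|+1$. Define
$$F(x)=\begin{cases}F^1(x),&\|x\|\le\delta/2,\\ g+P_Q(2x)+x-P_\Pi(x),&\|x\|\ge\delta/2.\end{cases}$$
Both expressions equal $g+2x$ on the common sphere. The second is monotone and $3$-Lipschitz, so $F$ is monotone and $L_*$-Lipschitz. We have $F(z_0)=g+\omega=f_0$. Since $P_\Pi(x^*)=x^*+f_0$, we also have $F(x^*)=0$.

*Part 6: the line search.* The vectors $f_k$ and $d_k$ are uniformly bounded. By (18) and Part 4, for small $\varepsilon$ condition (4) with parameter $\varepsilon\sigma$ holds at $\alpha_0=1$ and at $\alpha_k=h_k$ for all $k\ge1$. For $k\ge1$, strong monotonicity near the origin gives
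$$-\langle F(x_k+\rho^{-1}h_kd_k),d_k\rangle\le-\langle f_k,d_k\rangle-\tfrac p4(\rho^{-1}-1)h_k\|d_k\|^2=-\eta h_k+O(h_k^{5/3}).$$
We include among the conditions on $h$ that the right side be negative. By monotonicity, all trial steps $\alpha\ge h_k/\rho$ are then rejected.

By (19) and induction, Algorithm 1 generates exactly $\{x_k\}$. The direction $d_0$ is a descent direction, and so are the others by (15). Finally, $x_k\to0$ and $F(0)=g\ne0$. □

By Theorem 1(ii), jamming is impossible on $\mathbb R^n$. Algorithm 1 nevertheless has the same threshold there.

**Theorem 3** *Let $\Omega=\mathbb R^n$ with $n\ge2$. There are a strongly monotone $L_*$-Lipschitz mapping $F$ and a point $x_0$ for which the line search of Algorithm 1 at $k=2$ never terminates.*

*Proof*: By Remark 2, it suffices to obtain this for one value of $\sigma>0$. Put
$$b_0=2/b<1,\qquad p_0=1+b_0^2-r\in(0,2),\qquad B=p_0I+b_0J\in\mathcal A,\qquad u=-Jg/\|g\|.$$
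Since $u\perp g$ and $Ju=g/\|g\|$,
$$D(g,u,p_0u+\beta Ju)=\frac{-g+\beta(\frac b2e_1-e_2)}{1+b_0^2}.\tag{20}$$
This equals $-\frac b2e_2$ at $\beta=b_0$, and its $e_1$-component is strictly increasing in $\beta$.

Two applications of Lemma 3 with $\psi=1$ give a strongly monotone $L_*$-Lipschitz mapping $G$ that equals $Ax$ near $0$, equals $Bx$ for $\frac12\le\|x\|\le2$, and equals $x$ for large $\|x\|$. For small $h>0$ put
$$F^0(x)=g+hG(x/h),\qquad x_2=0,\qquad x_1=h^2e_1,\qquad F_1=F^0(x_1)=g+h^2Ae_1 .$$
All limits below are taken as $h\to0$. Choose unit vectors $u_h\to u$ in the span of $e_1,e_2$ with $\langle F_1,u_h\rangle=(1-p_0)h$. By (20) and the intermediate value theorem, there are numbers $\beta_h\to b_0$ such that
$$v_h=p_0u_h+\beta_hJu_h,\qquad d_1=D(F_1,u_h,v_h)$$
satisfy $\langle d_1,e_1\rangle=-h^2$. Set
$$x_0=x_1+hu_h,\qquad F_0=F_1+hv_h,\qquad z_0=x_0-F_0,\qquad z_1=x_1+d_1.$$
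Then $\langle F_0,u_h\rangle=h$, $z_0\to-g$ and $z_1\to-\frac b2e_2$. Moreover,
$$F^0(x_0)=F_0+o(h),\qquad F^0(z_0)\to0,\qquad F^0(z_1)\to e_1.$$

Correct $F^0$ at $x_0,z_0,z_1$, with radii $h/4,\frac14,\frac14$, so that the new mapping $F$ takes the values $F_0,\ hu_h,\ e_1$ there. The three balls are disjoint and miss $x_1$ and $x_2$. The corrections have Lipschitz constants $o(1)$ and are made where the Jacobian is $B$ or $I$. Thus, for small $h$, the mapping $F$ is strongly monotone and $L_*$-Lipschitz. In particular, it has a zero.

We have $-\langle F(z_0),d_0\rangle=-\langle F(z_1),d_1\rangle=h^2>0$. For small $\sigma$, both unit steps are therefore accepted. Also $\lambda_0F(z_0)=hu_h$ and $\lambda_1F(z_1)=h^2e_1$, so the iterates are $x_0,x_1,x_2$. Now $F_2=g$ and $d_2=\bar d\perp g$. Strong monotonicity gives $\langle F(\alpha\bar d),\bar d\rangle>0$ for every $\alpha>0$, so (4) is never satisfied. □

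Theorems 1–3 combine as follows.

**Corollary 1** *Let $n\ge2$, and let $\Omega$ be closed and convex with more than one point. Algorithm 1 succeeds for all $F$ satisfying Assumption H with constant $L$ and all $x_0\in\Omega$ if and only if $L<L_*$. Algorithm 2 does so if and only if $L<L_*$ or $\Omega=\mathbb R^n$.*

The mappings above were fitted to a single run. Above the threshold, jamming also occurs for linear equations and is stable. Inequalities between vectors are componentwise.

**Theorem 4** *Let $\Omega=\mathbb R^3_+$ and $L>L_*$. There are a matrix $A$ with $\|A\|<L$ and positive definite symmetric part, a vector $x^*>0$, and a point $x_0\in\Omega$ such that both algorithms jam on $F(x)=A(x-x^*)$. They still jam after all sufficiently small changes of $A$, $x^*$ and $x_0\in\Omega$. If $L>L_s$, the matrix $A$ can be chosen symmetric.*

*Proof*: Take a pair $(p,b)$ attaining $L_*$, or $L_s$ in the symmetric case. Increase $b$ slightly, so that $\Delta=\Delta(p,b)<0$. Let
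$$A_0=\begin{pmatrix}p&-b\\b&p\end{pmatrix}\qquad\text{or}\qquad A_0=\begin{pmatrix}p&b\\b&b^2/p+\delta_0\end{pmatrix},$$
respectively, with a small $\delta_0>0$. We can ensure that $\|A_0\|<L$ and, since $p>3$, that $m_0=b/2-\sqrt{-\Delta}>b/p$. Put
$$S=\begin{pmatrix}1&0&-\varepsilon\\0&1&\varepsilon^2\end{pmatrix},\qquad A=S^{\mathrm T}A_0S+\delta I,\qquad g=(1,m,0)^{\mathrm T},$$
and let $\varphi(\tau)=q(g+\tau Ae_1,e_1,Ae_1)$.

For $\varepsilon=\delta=0$, identity (5) gives $a\varphi(0)=(m-b/2)^2+\Delta$. This has a simple zero at $m=m_0$, where
$$a\varphi'(0)=2\sqrt{-\Delta}\,(pm_0-b)>0 .$$
Hence, for all small $\varepsilon,\delta>0$, there is an $m$ near $m_0$ with $\varphi(0)=0<\varphi'(0)$. Moreover, $\|A\|<L$ and the symmetric part of $A$ is positive definite.

The vector $\omega=(\varepsilon,-\varepsilon^2,1)^{\mathrm T}$ spans the kernel of $S^{\mathrm T}A_0S$ and of its transpose. For fixed $\varepsilon$ we therefore have $\delta A^{-1}\to\omega\omega^{\mathrm T}/\|\omega\|^2$ as $\delta\to0$. Since $\langle\omega,g\rangle=\varepsilon-m\varepsilon^2\geq\varepsilon/2$, the second coordinate of $-A^{-1}g$ is positive for small $\delta$. Thus the components of $g$ and $-A^{-1}g$ orthogonal to $e_1$ make an acute angle. After a rotation of coordinates about $e_1$, both have positive second and third coordinates. We use these coordinates to define $\mathbb R^3_+$.

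Choose $T>0$ with $Te_1-A^{-1}g>0$. Choose $\tau_0>0$ such that $g+\tau Ae_1>0$ and $\varphi'(\tau)>0$ for $|\tau|\le2\tau_0$. For large $M$ put
$$x^*=M(Te_1-A^{-1}g),\qquad x_0=M(T+\tau_0)e_1.$$
We show by induction that $x_k=M(T+\tau_k)e_1$ with $\tau_k$ positive and strictly decreasing.

At such a point $F_k=M(g+\tau_kAe_1)$. For $k\ge1$ the previous step is parallel to $e_1$, so $-\langle F_k,d_k\rangle=M^2\varphi(\tau_k)>0$. Thus $d_k$ is a descent direction and Step 2 terminates. By (8), $\|x_k-z_k\|\le1/\sigma$. For large $M$, every coordinate of $F(z_k)$ is therefore at least $cM$, where $c>0$ is independent of $k$ and $M$. By Lemma 1 we may also assume that $\|d_k\|\ge cM$.

The first step has length at most $1/\sigma$. For $k\ge1$, (4) and monotonicity give
$$\lambda_k\|F(z_k)\|\le\frac{\langle F(z_k),d_k\rangle^2}{\sigma\|F(z_k)\|^2\|d_k\|^2}\le\frac{\langle F_k,d_k\rangle^2}{\sigma c^4M^4}\le C\tau_k^2,\tag{21}$$
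with $C$ independent of $k$ and $M$. As $F(z_k)>0$, the projection sets the last two coordinates of $x_{k+1}$ to zero. For large $M$ we get $\tau_k/2\le\tau_{k+1}<\tau_k$, which completes the induction. The iterates converge to a point where $F>0$, so the run jams.

A small change of $A$ and $x^*$ changes $\varphi$ slightly in the $C^1$ norm and moves its simple zero to some $\bar\tau$ near $0$. The same proof then applies with $\tau_k-\bar\tau$ in place of $\tau_k$ in (21).

Finally, let $x_0$ also move slightly within $\Omega$. By (8) and (10), $\lambda_0$ stays bounded away from zero. So $x_1$ still lies on the first axis, and $s_0/\|s_0\|$ is close to $-e_1$. By continuity, $d_1$ is a descent direction, and $x_2$ lies on the axis too. The first two steps have length at most $1/\sigma$ each, so the induction can start at $k=2$. □

**Remark 4** For gradients of convex functions, Theorems 1 and 4 show that the bound $L_s$ cannot be raised on $\mathbb R^3_+$. We do not decide the case $L=L_s$ for this class.

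**Remark 5** A restart whenever (7) fails, for a fixed $c\in(0,1]$, gives convergence for every $L$ and $\Omega$ under Assumption H, by the proof of Lemma 2. This is a safeguard of the kind used in Ref. 8. Theorem 2 shows that, once constraints are present, testing only the sign of $\langle F_k,d_k\rangle$ is not enough.

## NUMERICAL RESULTS

Table 1 lists values of (3). In the limit $r\to0$ we have $L_s=16t-8$. In the same limit, the minimizer for $L_*$ at $t=1$ solves $a(a-4)^2=8$, so $a=3+\sqrt5$ and
$$L_*=\sqrt{22+10\sqrt5}=2\Big(\frac{1+\sqrt5}2\Big)^{5/2}.$$
For $t=2$ one finds $a=6+2\sqrt7$ and $L_*^2=148+56\sqrt7$.

**Table 1** Bounds on the Lipschitz constant.

| $t$ | $r$ | Ref. 6 | $L_*$ | $L_s$ |
|---|---|---|---|---|
| 1 | $\to0$ | 4 | 6.6604 | 8 |
| 1 | 0.001 | 3.999 | 6.6596 | 7.9993 |
| 2 | $\to0$ | – | 17.2094 | 24 |

We finish with a small example, analysed in exact arithmetic. It uses the parameters of the experiments in Ref. 6, namely $t=1$, $\rho=0.5$, $\sigma=0.01$ and $r=0.001$.

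**Example 1** Let $\Omega=\mathbb R^3_+$, $x_0=(4,0,0)^{\mathrm T}$ and
$$F(x)=15N(x-x^*),\qquad N=\begin{pmatrix}1&2&1\\2&6&1\\1&1&2\end{pmatrix},\qquad x^*=(0,0,1)^{\mathrm T}.$$
The leading minors of $N$ are $1,2,1$, so $N$ is positive definite. We show that both algorithms jam, with
$$x_k\to(3.0018\ldots,0,0)^{\mathrm T},\qquad\|F_k\|\to82.2\ldots$$

On the first axis, $F((1+\tau)e_1)=15f(\tau)$ with $f(\tau)=(\tau,2\tau+1,\tau-1)^{\mathrm T}$. We start from $\tau_0=3$. In the first line search, the left side of (4) is $225(62-6525\alpha)$. It is negative for $\alpha\ge1/64$, and $\alpha_0=1/128$ is accepted. Then $F(z_0)=\frac{15}{128}(99,146,46)^{\mathrm T}>0$, so $x_1$ lies on the axis with $\tau_1=2.507\ldots$

After a step along the axis that ends at $(1+\tau)e_1$, formula (2) gives
$$d=\frac{15}{15.001}E,\qquad E=(15+\zeta\tau)e_1-f(\tau),\qquad\zeta=\frac{0.075}{15.001}.$$
The amount of descent is a positive multiple of
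$$\varphi(\tau)=-\langle f(\tau),E\rangle=(6-\zeta)\tau^2-13\tau+2,$$
whose larger root is $\bar\tau=2.0018\ldots$ For $\bar\tau<\tau\le2.6$ we have
$$0<\varphi(\tau)\le16(\tau-\bar\tau)\le9.6,\qquad NE\ge(-1.6,-14,3)^{\mathrm T},$$
$$\langle NE,E\rangle=(14+\zeta\tau-6\tau)^2+5\tau^2+8\tau+5\ge41 .$$

Write the accepted trial point as $z=x+\beta E$. Condition (4) forces $\beta<\varphi(\tau)/41<\frac14$. Hence
$$F(z)/15=f(\tau)+\beta NE\ge(1.6,1.5,1)^{\mathrm T}.$$
The next iterate therefore lies on the axis, and $\tau$ decreases by a positive amount that is at most
$$\lambda\|F(z)\|=\frac{\beta\big(\varphi(\tau)-\beta\langle NE,E\rangle\big)}{\|f(\tau)+\beta NE\|}\le\frac{\varphi(\tau)^2}{4\cdot41\cdot2}<\frac{\tau-\bar\tau}2 .$$
Thus $\tau_k$ decreases and stays above $\bar\tau$, and every direction is a descent direction. If the limit exceeded $\bar\tau$, then (7) would hold for all $k$, and Lemma 2 would give convergence to $x^*$, which is not on the axis. So $\tau_k\to\bar\tau$, as claimed.
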